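# The Value of Unlabeled Examples when a Gaussian Mixture Model is Imperfect in Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

When data follow an identifiable Gaussian mixture, unlabeled examples locate the decision regions and a few labels name them. Sinha and Belkin asked how much of this survives in an imperfect model, and studied perturbations that are small in $L^1$. We study perturbations that need not be small in $L^1$. Each of $k$ components in $\mathbb R^d$ may be any density $e^{-V}$ with $I\preceq\nabla^2V\preceq(1+\epsilon)I$. No separation or identifiability is assumed.

Fix $k\ge2$, $\epsilon>0$ and a target excess error $\zeta$, and let $d$ grow. We show that, in the worst case, a learner with at most $\exp(c\sqrt{d/\log d})$ examples is asymptotically no better than guessing, even if all of them are labeled. With $\exp(O(d\log d))$ unlabeled examples, the number of labels that is necessary and sufficient falls to $d^{\Theta(\epsilon/\zeta^2)}$ for $\zeta\le\min(1,\sqrt\epsilon)/4$. It is bounded independently of $d$ once $\zeta$ exceeds a threshold, which for small $\epsilon$ lies between $0.39\sqrt\epsilon$ and $0.51\sqrt\epsilon$. The results concern sample sizes, not running time.

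## 1 Introduction

Semi-supervised learning aims to replace expensive labels by cheap unlabeled examples. Unlabeled examples reveal only the marginal distribution of the features, so their value depends on how much that distribution determines about the optimal classifier.

In the nonparametric setting the connection is usually postulated. Under the cluster assumption, for example, labels are constant or smooth on regions of high density [15, 16]. For nonparametric mixtures, Aragam et al. [1] prove identifiability under separation conditions. Dan et al. [7] bound the excess error by the distance between a learned mixing measure and the true one, which leaves open when that distance is small. Boedihardjo and Xie [3] study when two log-concave components can be separated, and note that recovery can be impossible when they overlap.

The parametric setting is better understood. Castelli and Cover [5] and Ratsaby and Venkatesh [14] showed that in an identifiable mixture, plentiful unlabeled data and very few labels bring the error close to the Bayes error, even when the classes overlap. Minimax rates for two Gaussians are given in [18]. Sinha and Belkin [17] extended the analysis to densities close to a Gaussian model, and pointed out that no comparable nonparametric theory existed.

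Closeness of densities is a severe requirement in high dimension. An error of one percent in the variance of every coordinate already drives the total variation distance to one. In this paper we ask only that the Hessian of the log-density be close to that of the model. This allows non-Gaussian coordinates, unequal covariances and weak interactions of every order. The resulting problem suffers from the curse of dimensionality. We show that unlabeled examples can pay for almost all of it, and we determine the exponent of $d$ in the remaining number of labels, up to a universal factor.

Section 2 gives the model and the results, and Section 3 discusses the resulting regimes. The proofs are in Section 4.

## 2 Relative Value of the Two Kinds of Examples

Features lie in $\mathbb R^d$ and labels in $\{-1,1\}$. A learner receives $l$ labeled and $u$ unlabeled independent examples. We write $P_{error}$ for the error of its classifier and $P_{Bayes}$ for the optimal error. The following result is our point of comparison and is not used in the proofs.

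**Theorem 2.1 (Sinha and Belkin [17], informal).** *Suppose two equiprobable class densities are within $\epsilon_2$, in a Sobolev norm, of Gaussians with unit covariance. With about $d^3/\epsilon_2^3$ unlabeled examples, the excess error falls exponentially in $l$ until it is $O(\epsilon_2)$.*

We now describe our model. Put $\beta=1+\epsilon$. A density $e^{-V}$ with $V\in C^2$ is called

- *strongly log-concave* if $\nabla^2V\succeq I$;
- *$\beta$-smooth* if $\nabla^2V\preceq\beta I$;
- *$\epsilon$-Gaussian* if it is both.

The $0$-Gaussian densities are the Gaussians with unit covariance. Let $\mathcal P(d,k,\epsilon)$ be the set of joint laws, with arbitrary positive class probabilities, such that

1. both class densities are $\beta$-smooth, and
2. the marginal is a mixture of at most $k$ strongly log-concave densities.

Sums of log-convex functions are log-convex, so mixtures of $\beta$-smooth densities are $\beta$-smooth. Hence $\mathcal P(d,k,\epsilon)$ contains every mixture of $k$ $\epsilon$-Gaussians whose components are divided between the two classes. The definition does not, however, require the components in condition 2 to respect the labels.

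Our upper bounds hold on all of $\mathcal P(d,k,\epsilon)$. Our lower bounds hold on the subset $\mathcal P_0(d,\epsilon)\subset\mathcal P(d,2,\epsilon)$ in which each class is a single $\epsilon$-Gaussian. The learner knows $k$ and $\epsilon$. Throughout, $\xi$ denotes an independent standard Gaussian variable or vector, and $\|\cdot\|$ is the operator norm.

### 2.1 Many Unlabeled Examples: What Labels Can Achieve

**Strategy 1:**

1. Use the unlabeled examples to choose any $Q\in\mathcal P(d,k,\epsilon)$ whose marginal is close to the true marginal.
2. From the $k$ components of that marginal, build a linear space of functions of dimension at most $D$.
3. Among the signs of these functions, choose one with the fewest errors on the labeled examples.

The components found in step 1 need not resemble the true ones. In the simplest case, the space in step 2 consists of the polynomials of degree $N$ in their posterior probabilities, computed after a slight smoothing.

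**Theorem 2.2.** *There is a universal constant $C$ with the following property. Let $\epsilon\ge0$, let $N\ge2$ be an integer, and let $\zeta,\delta\in(0,\frac12)$. In each case below, the space in Strategy 1 can be chosen so that, for every $P\in\mathcal P(d,k,\epsilon)$, the stated bound holds with probability at least $1-\delta$ whenever*
$$u\ge\Big(\frac{\beta kNd}{\zeta}\Big)^{Cd}\log\frac1\delta,\qquad l\ge C\,\frac{D+\log(1/\delta)}{\zeta^2}.$$

*(a) If $N\epsilon\le1$, then $D=\binom{N+k-1}{N}$ and*
$$P_{error}\le P_{Bayes}+\frac1{2\sqrt{N-1}}+\zeta .$$

*(b) If $N\epsilon>1$, then $D=1+k\,(16N^3k^{2N}\epsilon d)^{3N\epsilon}$ and*
$$P_{error}\le P_{Bayes}+\frac4{\sqrt{N-1}}+\zeta .$$

*(c) For every $\epsilon$, one may take $D=k$, and then*
$$P_{error}\le6(2+\epsilon+\log k)\,P_{Bayes}+\zeta .$$

In (a) and (c) the number of labels does not depend on $d$. Once step 1 has succeeded, the failure probability decays exponentially in $l$, as it does in the parametric theory.

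### 2.2 Known Marginal: What Labels Are Still Needed

For an integer $m\ge1$, define
$$\zeta_m(\epsilon)=\tfrac12\,\mathbb E\tanh\big(\sqrt{\epsilon/m}\,|\xi|\big),\qquad \xi\sim N(0,1).$$

**Theorem 2.3.** *Fix $\epsilon>0$, $m\ge1$ and $0<\zeta<\zeta_m(\epsilon)$. There is $c>0$ such that, for all large $d$, every learner with $l\le cd^m$ has expected excess error greater than $\zeta$ on some $P\in\mathcal P_0(d,\epsilon)$. This holds even if the learner knows the marginal exactly.*

Let $l^*(d,\zeta)$ be the least $l$ for which some learner, using finitely many unlabeled examples, has expected excess error at most $\zeta$ on all of $\mathcal P(d,k,\epsilon)$.

**Corollary 2.4.** *Fix $k\ge2$, $\epsilon>0$ and $\zeta>0$.*

*(i) If $\zeta\le\min(1,\sqrt\epsilon)/4$, there are $c,C'>0$ independent of $d$ such that, for large $d$,*
$$c\,d^{\lfloor\epsilon/(16\zeta^2)\rfloor}\le l^*(d,\zeta)\le C'd^{\,200\epsilon/\zeta^2}.$$

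*(ii) Let $\epsilon\le\frac12$. If $\zeta>\frac12(\lfloor1/\epsilon\rfloor-1)^{-1/2}$, then $l^*$ is bounded in $d$. If $\zeta<\zeta_1(\epsilon)$, then $l^*=\Omega(d)$. As $\epsilon\to0$, these two thresholds are asymptotic to $\sqrt\epsilon/2$ and $\sqrt{\epsilon/(2\pi)}$.*

*The upper bounds use $u=\exp(O(d\log d))$.*

*Proof.* For the upper bound in (i), apply Theorem 2.2(b) with $N=\lceil64/\zeta^2\rceil+1$, and with $\zeta/4$ in place of both $\zeta$ and $\delta$. For the lower bound, concavity of $\tanh$ on $[0,\infty)$ and $\mathbb E\tanh|\xi|>\frac12$ give $\zeta_m(\epsilon)>\frac14\min(1,\sqrt{\epsilon/m})$. Now take $m=\lfloor\epsilon/(16\zeta^2)\rfloor$ in Theorem 2.3. For (ii), use Theorem 2.2(a) with $N=\lfloor1/\epsilon\rfloor$, and Theorem 2.3 with $m=1$. ∎

### 2.3 Few Examples of Either Kind

**Theorem 2.5.** *Fix $\epsilon>0$ and $\rho\in(0,\frac12)$. There is $c>0$ such that, as $d\to\infty$, every learner with $l+u\le\exp(c\sqrt{d/\log d})$ has expected error at least $\frac12-o(1)$ on some $P\in\mathcal P_0(d,\epsilon)$ with $P_{Bayes}\le\rho$.*

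## 3 Discussion of the Different Regimes

Fix $k\ge2$ and $0<\epsilon\le\frac12$, and let $d$ grow. Write $u^*=\exp(Cd\log d)$ for a sufficiently large constant $C$.

| Region | Examples | Minimax expected excess error |
|---|---|---|
| I | $l+u\le\exp\big(o(\sqrt{d/\log d})\big)$ | $\frac12-o(1)$ |
| II | $u\ge u^*$ and $C(k,\epsilon)\le l=o(d)$ | $\Theta(\sqrt\epsilon)$ |
| III | $u\ge u^*$ and $l=d^m$, for a fixed integer $m\ge1$ | $\Theta(\sqrt{\epsilon/m})$ |

Table 1: **The overall picture.** The constants in $\Theta$ are universal.

### 3.1 Behavior in Region I

By Theorem 2.5, an arbitrarily small imperfection in curvature defeats every learner with polynomially many examples, including any that fits a Gaussian mixture. Sinha and Belkin found that unlabeled data stop helping at a polynomial sample size. Under the present kind of imperfection, the worst-case benefit begins only at a superpolynomial size.

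### 3.2 Behavior in Region II

Here a bounded number of labels achieves an accuracy that would take $\exp(\Omega(\sqrt{d/\log d}))$ labels without unlabeled data. This is the nonparametric counterpart of [5, 14]. A plateau follows: by Theorem 2.3, no $o(d)$ labels bring the error substantially below $\zeta_1(\epsilon)$.

### 3.3 Behavior in Region III

Further accuracy costs powers of $d$. The lower bound in the table is Theorem 2.3 with $m+1$ in place of $m$. The upper bound is Theorem 2.2 with $N=\lfloor m/(4\epsilon)\rfloor$, and is trivial if this number is below $2$.

We do not determine the optimal unlabeled sample size, which lies between $\exp(c\sqrt{d/\log d})$ and $\exp(Cd\log d)$. We also do not claim that the dependence on $k$ is optimal or that Strategy 1 is computationally efficient.

## 4 Proofs

The upper bound rests on one matrix field, $\Gamma=\beta I+\nabla^2\log q$, where $q$ is the marginal density. Smoothness of the classes forces $\eta(x)=P(Y=1\mid x)$ to satisfy $\nabla\eta\nabla\eta^T\preceq\eta(1-\eta)\Gamma$. On the other hand, given $n+1$ independent posterior draws of the component index, the law of $X$ has curvature at least $(1-n\epsilon)I+n\Gamma$. So these draws locate $X$ in just the directions in which $\eta$ can vary.

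Conditioning on auxiliary observations is familiar from the pinning lemma [13] and stochastic localization [10]. A mixture of $k$ strongly log-concave densities is also known to have a spectral gap after $k$ eigenvalues [12]. That gap controls $\eta$ through $\mathbb E|\nabla\eta|^2$, which need not be small even when $\epsilon=0$, so it does not suffice here.

We use the following standard facts [2, 4].

- **Brascamp–Lieb inequality.** If $\nu\propto e^{-U}$ with $\nabla^2U\succ0$, and $f$ is bounded and $C^1$, then $\operatorname{Var}_\nu f\le\int\nabla f^T(\nabla^2U)^{-1}\nabla f\,d\nu$.
- If two densities have potentials with Hessians at least $I/a$ and $I/b$, the potential of their convolution has Hessian at least $I/(a+b)$.
- If $\nabla^2U\succeq I/a$, then $\operatorname{Ent}_\nu(h^2)\le2a\int|\nabla h|^2d\nu$, and each centered coordinate is sub-Gaussian with variance proxy $a$.

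A $\beta$-smooth density $p$ also satisfies
$$\int|\nabla p|\le\sqrt{\beta d}.\tag{1}$$
To see this, take a compactly supported smooth cutoff $0\le\chi\le1$ and put $F=\int\chi^2|\nabla\log p|^2p$. Integration by parts gives $F\le\beta d+2\|\nabla\chi\|_\infty\sqrt F$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and apply Cauchy–Schwarz.

### 4.1 Estimating and smoothing the marginal

Set
$$n=N-1,\qquad\theta=\frac{\zeta}{100\beta kN^2},\qquad t=\frac{\theta^2}{\beta d},\qquad\tau=\Big(\frac{\theta^6t^3}{90\beta d^3}\Big)^2 .$$

**Step 1 of the strategy.** Let $M$ be the true marginal and put $\tau'=\tau/10$. Let $M_h$ be obtained by averaging $M$ on the cubes of a grid of side $h=\tau'/(d\sqrt\beta)$. Averaging one coordinate at a time and using (1) gives $\|M-M_h\|_1\le hd\sqrt\beta=\tau'$.

Each component has covariance at most $I$. The $k$ balls of radius $\sqrt{d/\tau'}$ around the component means therefore carry mass at least $1-\tau'$. They meet at most $W=k(2\sqrt{d/\tau'}/h+2)^d$ cubes. So the histogram $H$ of the unlabeled sample satisfies $\mathbb E\|H-M_h\|_1\le\sqrt{W/u}+2\tau'$. By McDiarmid's inequality, the stated $u$ gives $\|H-M\|_1\le\tau/2$ with probability at least $1-\delta/2$.

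Choose any $Q\in\mathcal P(d,k,\epsilon)$ whose marginal is within $\tau/2$ of $H$ in $L^1$. On the event above, $P$ itself qualifies. From now on we use only that the marginals of $P$ and $Q$ are within $\tau$ in total variation.

**Smoothing.** Replace $X$ by $\tilde X=\sqrt{1-t}\,X+\sqrt t\,\xi$ under both $P$ and $Q$. This preserves strong log-concavity, by the convolution fact above.

It also preserves $\beta$-smoothness. The density of $\sqrt{1-t}\,X$ has the form $e^{-b|x|^2/2}g(x)$ with $b=\beta/(1-t)$ and $g$ log-convex. After convolution it is proportional to
$$e^{-b|x|^2/(2(1+bt))}\;\mathbb E\,g\Big(\frac{x}{1+bt}+\sqrt{\frac t{1+bt}}\,\xi\Big).$$
The expectation is log-convex in $x$, and $b/(1+bt)\le\beta$.

Let $\tilde P$ be the smoothed true law. Write $p_+,p_-$ for its class densities multiplied by the class probabilities, and $p=p_++p_-$. Let $q=\sum_iw_iq_i$ be the smoothed marginal of $Q$. Put
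$$\pi_i=w_iq_i/q,\qquad \Gamma=\beta I+\nabla^2\log q\succeq0,\qquad\Delta=p-q.$$
Differentiating the Gaussian kernel gives
$$\int|\Delta|\le2\tau,\qquad\int|\nabla\Delta|\le2\tau\sqrt{d/t},\qquad\int\|\nabla^2\Delta\|\le2\tau(d+1)/t.\tag2$$
The score $s$ of any smoothed density equals $-\mathbb E[\xi\mid\tilde X]/\sqrt t$. Hence, under that density,
$$\mathbb E|s|^2\le d/t,\qquad\mathbb E|s|^4\le3d^2/t^2.\tag3$$

### 4.2 Three lemmas

Define
$$f=\frac{p_+}{p+\theta q},\qquad \mathcal E=\int\nabla f^T(\Gamma+\theta I)^{-1}\nabla f\;q .$$
Let $\hat P$ be the joint law with marginal $q$ and $\hat P(Y=1\mid x)=f(x)$.

**Lemma 4.1.** *The law $\hat P$ is within $3\theta$ in total variation of the law of $(\sqrt{1-t}\,X,Y)$ under $P$. Moreover,*
$$\mathcal E\le\int f(1-f)\,q+\theta\le\tfrac14+\theta .$$

*Proof.* We have $qf-p_+=-f(\Delta+\theta q)$ and $q(1-f)-p_-=-(1-f)\Delta+\theta fq$. So $\hat P$ is within $\tau+\theta\le2\theta$ of $\tilde P$. By (1), adding $\sqrt t\,\xi$ moves each class density by at most $\frac12\sqrt{t\beta d/(1-t)}\le\theta$ in total variation. This proves the first claim.

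Fix $x$ and put $\bar p=p+\theta q$. Let the random vector $s$ take the values $s_\pm=\nabla\log p_\pm$ and $s_0=\nabla\log q$ with probabilities $p_\pm/\bar p$ and $\theta q/\bar p$. Then $\nabla f$ is the covariance of $s$ with the indicator of the outcome $+$. By Cauchy–Schwarz,
$$\nabla f\nabla f^T\preceq f(1-f)\operatorname{Cov}(s)\preceq\frac{f(1-f)}{\bar p}\sum_{y=\pm}p_y(s_y-s_0)(s_y-s_0)^T .$$
Smoothness of the classes says that $p_ys_ys_y^T\preceq\nabla^2p_y+\beta p_yI$. The last sum is therefore at most $B[p]$, where
$$B[g]=\nabla^2g+\beta gI-s_0\nabla g^T-\nabla g\,s_0^T+g\,s_0s_0^T .$$
This expression is linear in $g$, and $B[q]=q\Gamma$.

Let $\mathcal G=\{|\Delta|\le\theta q,\ \|B[\Delta]\|\le\theta q\}$. On $\mathcal G$ we have $\bar p\ge q$, and so $\nabla f\nabla f^T\preceq f(1-f)(\Gamma+\theta I)$. Thus $\mathcal G$ contributes at most $\int f(1-f)q$ to $\mathcal E$.

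To bound the mass of the complement, split according to whether $|s_0|^2\le d/(t\sqrt\tau)$. Markov's inequality with (2) and (3) gives
$$q(\mathcal G^c)\le\sqrt\tau+\frac{14\beta d\sqrt\tau}{\theta t}\le\frac{\theta^5t^2}{6d^2}.$$
Also $|\nabla f|^4\le\mathbb E|s|^4$ pointwise, and $q\le\bar p/\theta$. So (3) gives $\int|\nabla f|^4q\le6d^2/(\theta t^2)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $\theta^{-1}\int_{\mathcal G^c}|\nabla f|^2q\le\theta$. ∎

**Lemma 4.2.** *Let $X\sim q$. Given $X$, draw $I_0,\dots,I_n$ independently from $\pi(X)$, and let $G=X+\xi/\sqrt T$. Omit $G$ if $T=0$. If $1+T\ge n(\epsilon+\theta)$, then*
$$\mathbb E\operatorname{Var}\big(f(X)\mid I_0,\dots,I_n,G\big)\le\mathcal E/n .$$

*Proof.* The conditional density of $X$ is proportional to
$$q(x)^{-n}\,e^{-T|x-G|^2/2}\prod_{j=0}^nq_{I_j}(x).$$
The Hessian of its potential is at least
$$n(\Gamma-\beta I)+TI+(n+1)I=(1+T-n\epsilon)I+n\Gamma\succeq n(\Gamma+\theta I).$$
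Apply the Brascamp–Lieb inequality and average over the conditioning. ∎

When $T>0$ the observation takes infinitely many values. The next lemma shows that the functions it predicts well still lie near a space of dimension $d^{O(T)}$. Its proof combines Gross's argument [11] along two simultaneous heat flows, as in [6], with Wang's Harnack inequality [20] and an iteration in the style of [8].

**Lemma 4.3.** *Let $X\sim\mu$, with $\mu$ strongly log-concave, and let $T\ge1$. Let $J$ take finitely many values, with $\Pr(J=j\mid X=x)=\omega_j(x)\ge1/\kappa$ for all $j$ and $x$. Put $Z=(J,X+\xi/\sqrt T)$. There is a subspace $E\subset L^2(\mu)$ with $\dim E\le(16\kappa^2Td)^{3T}$ such that every $h\in L^2(\mu)$ satisfies*
$$\operatorname{dist}(h,E)^2\le2\,\mathbb E\operatorname{Var}(h(X)\mid Z).$$

*Proof.* Write $\mu_\sigma=\mu*N(0,\sigma I)$, $S_\sigma g(x)=\mathbb Eg(x+\sqrt\sigma\xi)$, $S=S_{1/T}$ and $\nu=\mu_{1/T}$. Let $Ag=\mathbb E[g(Z)\mid X]=\sum_j\omega_jSg_j$, where $g_j=g(j,\cdot)$. Its adjoint $A^*h=\mathbb E[h(X)\mid Z]$ contracts every $L^r$ norm.

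The operator $K=AA^*$ is a positive semidefinite contraction, and $\langle h,(I-K)h\rangle=\mathbb E\operatorname{Var}(h\mid Z)$. Take $E$ to be its spectral subspace for $[\frac12,1]$. The distance bound follows, and it remains to bound $\dim E$.

*Hypercontractivity.* For $r\ge2$ and $r'-1=(r-1)(1+1/T)$, we claim that
$$\|Sg\|_{L^{r'}(\mu)}\le\|g\|_{L^r(\nu)}.\tag4$$
By approximation, assume that $g$ is a positive constant plus a nonnegative smooth function of compact support. For $0\le\sigma\le1/T$, let $g_\sigma=S_{1/T-\sigma}g$. Let $a=a(\sigma)$ run from $r'$ to $r$ with $(a-1)(1+\sigma)$ constant, and put $F=\int g_\sigma^a\,d\mu_\sigma$. The heat equation and integration by parts give
$$\frac d{d\sigma}\frac{\log F}a=\frac1{a^2F}\Big[\dot a\operatorname{Ent}_{\mu_\sigma}(g_\sigma^a)+2(a-1)\int|\nabla g_\sigma^{a/2}|^2d\mu_\sigma\Big].$$
Since $\dot a=-(a-1)/(1+\sigma)$, the logarithmic Sobolev inequality for $\mu_\sigma$ shows that this is nonnegative. This proves (4).

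The lower bound on $\omega_j$ gives $\sum_j\|g_j\|_{L^r(\nu)}^r\le\kappa\|g(Z)\|_r^r$. By Jensen's inequality and (4),
$$\|Ag\|_{r'}^{r'}\le\sum_j\|Sg_j\|_{L^{r'}(\mu)}^{r'}\le\Big(\sum_j\|g_j\|_{L^r(\nu)}^r\Big)^{r'/r}.$$
Therefore $\|K\|_{L^r\to L^{r'}}\le\kappa^{1/r}$.

*A pointwise bound.* Hölder's inequality, applied to the likelihood ratio of two Gaussians, gives
$$|Sg(x)|\le\big(S|g|^r(x')\big)^{1/r}\exp\frac{T|x-x'|^2}{2(r-1)}.$$
Take logarithms, average over $x'\sim\mu$, and use Jensen's inequality. With $\bar x$ the mean of $\mu$, and since $|Ag|\le\max_j|Sg_j|$, we obtain
$$|Kh(x)|\le\kappa^{1/r}\|h\|_r\exp\frac{T(|x-\bar x|^2+d)}{2(r-1)}.$$

*Iteration.* Let $r_i=1+(1+1/T)^i$ and $L=\lceil2T\log(4Td)\rceil$. Then $r_0=2$, $r_L-1\ge4Td$ and $\sum_{i\ge0}1/r_i\le1+T$. Apply the norm bound $L$ times and then the pointwise bound:
$$|K^{L+1}h(x)|^2\le\kappa^{2(1+T)}\,\|h\|_2^2\,\exp\frac{|x-\bar x|^2+d}{4d}.$$
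By convexity and the sub-Gaussian bound,
$$\mathbb Ee^{|X-\bar x|^2/(4d)}\le\frac1d\sum_{i=1}^d\mathbb Ee^{(X_i-\bar x_i)^2/4}\le\sqrt2 .$$
So $K^{L+1}$ has squared Hilbert–Schmidt norm at most $2\kappa^{2(1+T)}$. It follows that
$$\dim E\le2\kappa^{2(1+T)}4^{L+1}\le32\kappa^{4T}(4Td)^{3T}\le(16\kappa^2Td)^{3T}.\qquad∎$$

### 4.3 Proof of Theorem 2.2

In each case we construct from $q$ a space $\mathcal F$ that contains the constants. Strategy 1 uses the classifiers $x\mapsto\operatorname{sign}\varphi(\sqrt{1-t}\,x)$ with $\varphi\in\mathcal F$. They have VC dimension at most $D$. By the VC inequality [9], with probability at least $1-\delta/2$ step 3 comes within $\zeta/2$ of the best of them.

By Lemma 4.1, passing from $\hat P$ to $P$ changes the error of each classifier, and the Bayes error, by at most $3\theta$. It therefore suffices to exhibit a good classifier for $\hat P$. We may use a randomized classifier whose probability $\varphi(x)$ of predicting $+1$ lies in $\mathcal F$. Indeed, its error is the average over $a\in[0,1]$ of the errors of $\operatorname{sign}(\varphi-a)$.

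**(a)** Let $\mathcal F$ be spanned by the monomials of degree $N$ in $\pi_1,\dots,\pi_k$. Since $n(\epsilon+\theta)\le1$, Lemma 4.2 applies with $T=0$.

Put $Z=(I_0,\dots,I_n)$ and predict $+1$ when $\mathbb E[f\mid Z]\ge\frac12$. The probability of this prediction given $X=x$ lies in $\mathcal F$. The excess error under $\hat P$ is
$$\mathbb E\big|f-\tfrac12\big|-\mathbb E\big|\mathbb E[f\mid Z]-\tfrac12\big|\le\sqrt{\mathcal E/n}\le\frac1{2\sqrt n}+\theta .$$
Since $7\theta\le\zeta/2$, this proves (a).

**(b)** Apply Lemma 4.2 with $T=N\epsilon>1$. Let $J$ equal $(I_1,\dots,I_n)$, except that with probability $1/N$ it is replaced by an independent uniformly random tuple. Each value of $J$ then has conditional probability at least $1/\kappa$, where $\kappa=Nk^n$.

Evaluate the conditional mean from Lemma 4.2 at $(I_0,J,G)$. Since $0\le f\le1$, this predictor shows that
$$\mathbb E\operatorname{Var}(f\mid I_0,J,G)\le\frac{\mathcal E}n+\frac1N\le\frac3{2n}.$$

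Given $I_0=i$, the law of $X$ is $q_i$. Let $E_i$ be the space from Lemma 4.3 for $\mu=q_i$, and let $f_i$ be the projection of $f$ onto it. Let $\mathcal F$ be spanned by the constants and the spaces $\pi_iE_i$. It has the stated dimension bound. By convexity, $\varphi=\sum_i\pi_if_i$ satisfies
$$\int(f-\varphi)^2q\le\sum_iw_i\int(f-f_i)^2q_i\le\frac3n .$$
The excess error of $\operatorname{sign}(\varphi-\frac12)$ under $\hat P$ is at most $2\int|f-\varphi|q\le4/\sqrt n$. This proves (b).

**(c)** Put $\gamma=1/(\beta+\log k)$, and let $\mathcal F$ be spanned by the functions $\omega_i=\pi_i^{1+\gamma}/\sum_j\pi_j^{1+\gamma}$. The denominator is at least $k^{-\gamma}\ge1/e$.

Let $z_i=\int\pi_i^{1+\gamma}q$ and $\mu_i=\pi_i^{1+\gamma}q/z_i$. The potential of $\mu_i$ has Hessian at least $(1-\gamma\epsilon)I+\gamma\Gamma\succeq\gamma(\Gamma+\theta I)$. Put $a_i=\int f\,d\mu_i$, and note that
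$$\min(a_i,1-a_i)\le2a_i(1-a_i)=2\operatorname{Var}_{\mu_i}f+2\int f(1-f)\,d\mu_i .$$

Draw $i$ from $\omega(x)$ and predict $+1$ when $a_i\ge\frac12$. By the Brascamp–Lieb inequality, Lemma 4.1 and $\sum_i\pi_i^{1+\gamma}\le1$, the error under $\hat P$ is at most
$$e\sum_iz_i\min(a_i,1-a_i)\le2e\Big[\frac{\mathcal E}\gamma+\int f(1-f)q\Big]\le2e\Big(1+\frac1\gamma\Big)(\hat P_{Bayes}+\theta).$$
Here $1+1/\gamma=2+\epsilon+\log k\le2\beta k$. After passing to $P$, the terms containing $\theta$ total at most $47\beta k\theta\le\zeta/2$. This proves (c). ∎

### 4.4 Proof of Theorem 2.3

We hide a random polynomial of degree $m$ in a fixed Gaussian marginal. Constants may depend on $m,\epsilon,\zeta$.

Choose $0<a<2\sqrt{\epsilon/m}$ such that $\zeta':=\frac12\mathbb E\tanh(a|\xi|/2)>\zeta$. Then choose $b\in(1,2)$ such that $b+a^2mb^{m+2}/4<1+\epsilon$. Let $Z\sim N(0,I)$ and $X=Z/\sqrt b$. With $D=\binom dm$ and independent standard Gaussians $g_S$, put
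$$H(z)=D^{-1/2}\sum_{|S|=m}g_S\prod_{i\in S}z_i .$$

**A modification that lies in the model.** Fix smooth functions with bounded derivatives as follows.

- $\psi$ is bounded, $|\psi'|\le1$, and $\psi(v)=v$ on $[-1,1]$.
- $\chi_1$ takes values in $[0,1]$, equals $1$ on $[0,mb^m]$, and vanishes beyond $mb^{m+1}$.
- $\chi_2$ takes values in $[0,1]$, equals $1$ on $[0,b]$, and vanishes beyond $4$.

Define
$$s(z)=a\,d^{1/8}\,\psi\big(d^{-1/8}H(z)\big)\,\chi_1\big(|\nabla H(z)|^2\big)\,\chi_2\big(|z|^2/d\big).$$
Let $P_g$ be the law of $(X,Y)$ when $\Pr(Y=y\mid Z)=1/(1+e^{-ys(Z)})$.

Regard $g$ as a tensor supported on increasing index tuples. Its value on any $m$ unit vectors has variance at most one. A union bound over $1/(2m)$-nets shows that, with probability $1-o(1)$, its norm as a multilinear form is $O(\sqrt d)$. Call this event $\mathcal A$.

On $\mathcal A$, we have $\|\nabla^jH(z)\|=O(d^{(1-j)/2})$ for $j=1,2,3$ and $|z|\le2\sqrt d$. The product of the two cutoffs then has gradient $O(d^{-1/2})$ and Hessian $O(1/d)$. Hence, uniformly on $\mathbb R^d$,
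$$|\nabla s|^2\le a^2mb^{m+1}+o(1),\qquad\|\nabla^2s\|=o(1).$$
With $\eta=1/(1+e^{-s})$, the potential of either class has Hessian in $x$ equal to
$$b\big[I+\eta(1-\eta)\nabla s\nabla s^T\big]+o(1).$$
By the choice of $b$, we have $P_g\in\mathcal P_0(d,\epsilon)$ on $\mathcal A$ for large $d$.

**The modification is rarely active.** Fix $z$ with $|z|^2\le bd$. Then $H(z)$ is Gaussian with variance $O(1)$. The Gaussian vector $\nabla H(z)$ has covariance of norm $O(1/d)$ and trace at most
$$\frac{d\,|z|^{2(m-1)}}{(m-1)!\,D}\le mb^{m-1}(1+o(1)).$$
Gaussian concentration now gives $\Pr_{g,Z}\big(s(Z)\ne aH(Z)\big)\le e^{-\Omega(d^{1/4})}$. So for $l\le d^m$, replacing $s$ by $aH$ changes the learner's error and the Bayes error, averaged over $g$, by $o(1)$. We make this replacement.

**The two errors.** Given $Z$, the variable $H(Z)$ is centered Gaussian with variance $D^{-1}\sum_S\prod_{i\in S}Z_i^2$. This U-statistic tends to $1$ in probability. The average Bayes error is therefore $\frac12-\zeta'+o(1)$.

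Unlabeled examples are independent of $g$. Reveal to the learner the values of $H$ at the $l$ labeled points. They determine the projection $g_\parallel$ of $g$ onto a subspace of dimension at most $l$, and the remainder is conditionally a centered Gaussian. Let $H_\parallel$ be the polynomial with coefficients $g_\parallel$. The monomials are orthonormal, so $\mathbb EH_\parallel(Z)^2\le l/D$ at a fresh point $Z$.

Since $\tanh$ is odd and $1$-Lipschitz, the conditional mean of the fresh label has absolute value at most $a|H_\parallel(Z)|/2$. The learner's average error is thus at least $\frac12-\frac a4\sqrt{l/D}$, and its average excess error is at least
$$\zeta'-\frac a4\sqrt{l/D}-o(1).$$
Since $\Pr(\mathcal A)\to1$, the same bound holds for some $g\in\mathcal A$. It exceeds $\zeta$ when $l\le cd^m$ with $c$ small. ∎

### 4.5 Proof of Theorem 2.5

We may assume that $\epsilon\le1$ and that all examples are labeled. Choose $a$ with $e^{-a^2/8}\le\rho$. Put $b=1+\epsilon/2$ and $\lambda=c_0/\sqrt{d\log d}$, where $c_0$ is small in terms of $\epsilon$ and $a$.

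Let $s$ be a smooth centered Gaussian field with covariance $a^2R(x,x')$, where $R(x,x')=e^{-\lambda|x-x'|^2/2}$. Let $\chi(x)=\chi_0(|x|^2/d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,2]$ and vanishes beyond $3$. Under $P_0$, let $X\sim N(0,I/b)$ and let $Y$ be an independent fair sign. Define
$$\Lambda(x,y)=\exp\Big(\frac{y\chi(x)s(x)}2-\frac{a^2\chi(x)^2}8\Big),\qquad dP_s=\frac{\Lambda\,dP_0}{Z_s},\qquad Z_s=\int\Lambda\,dP_0 .$$

**Membership in the model.** For $j=0,1,2$, consider the process $\partial_v^js(x)$ on $|x|\le\sqrt{3d}$, $|v|=1$. Its standard deviation is $O(a\lambda^{j/2})$. Its increments have standard deviation $O(a\lambda^{j/2})(|x-x'|+|v-v'|)$. By Dudley's bound and Gaussian concentration [19], its supremum in absolute value is $O(a\lambda^{j/2}\sqrt{d\log d})$ with probability $1-o(1)$. On this event, for small $c_0$ and large $d$,
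$$\sup_x\|\nabla^2(\chi s)\|\le Ca\sqrt{d\log d}\,\big(\lambda+\sqrt{\lambda/d}+1/d\big)\le\epsilon/2 .$$
Also $\|\nabla^2\chi^2\|=O(1/d)$. Both class potentials then have Hessian within $\epsilon/4+o(1)$ of $bI$, so $P_s\in\mathcal P_0(d,\epsilon)$.

**Normalization and Bayes error.** For any labeled points, the Gaussian moment formula gives
$$\mathbb E_s\prod_i\Lambda(x_i,y_i)=\exp\Big(\frac{a^2}4\sum_{i<j}y_iy_j\chi(x_i)\chi(x_j)R(x_i,x_j)\Big).\tag5$$
Thus $\mathbb EZ_s=1$. Averaging (5) over two independent points from $P_0$ gives, for large $d$,
$$\operatorname{Var}Z_s\le\mathbb E\cosh(a^2R/4)-1\le C_a\mathbb ER^2=C_a(1+4\lambda/b)^{-d/2}\le C_ae^{-\lambda d}.$$
Let $\mathcal A$ be the event that the Hessian bound holds and $|Z_s-1|\le e^{-\lambda d/4}$. It has probability $1-o(1)$. Since $\min_y\Lambda(x,y)\le e^{-a^2\chi(x)^2/8}$, on $\mathcal A$ we have
$$P_{Bayes}\le\frac{e^{-a^2/8}+o(1)}{2Z_s}\le\rho .$$

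**The learner's error.** Draw $n=l+u+1\le e^{\lambda d/100}$ points from $P_s$, the last being the test point. Let $\mathcal T$ be the event that all pairwise distances are at least $\sqrt d/4$.

An $\epsilon$-Gaussian density is at most $(\beta/2\pi)^{d/2}\le\pi^{-d/2}$, and a ball of radius $\sqrt d/4$ has volume at most $(\pi e/8)^{d/2}$. So on $\mathcal A$, the event $\mathcal T$ fails with probability at most $n^2(e/8)^{d/2}=o(1)$.

On $\mathcal T$, the right side of (5) is at most $\exp(a^2n^2e^{-\lambda d/32})=1+o(1)$. On $\mathcal A$, we have $Z_s^{-n}=1+o(1)$. Therefore
$$\Pr(\mathcal A,\ \mathcal T,\ \text{prediction correct})\le(1+o(1))\,P_0^{\otimes n}(\text{prediction correct})=\tfrac12+o(1).$$
Hence the expected error is at least $\frac12-o(1)$ for some $s\in\mathcal A$. Since $\lambda d=c_0\sqrt{d/\log d}$, the theorem follows. ∎

## References

[1] B. Aragam, C. Dan, E. P. Xing and P. Ravikumar. Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.*, 48, 2020.

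[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] M. T. Boedihardjo and Y. Xie. Mixture and separation of log-concave measures. arXiv:2607.17368, 2026.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[5] V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory*, 42, 1996.

[6] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[7] C. Dan, L. Leqi, B. Aragam, P. Ravikumar and E. P. Xing. Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073, 2018.

[8] E. B. Davies and B. Simon. Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.*, 59, 1984.

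[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

[11] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

[12] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

[14] J. Ratsaby and S. S. Venkatesh. Learning from a mixture of labeled and unlabeled examples with parametric side information. *COLT*, 1995.

[15] P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR*, 8, 2007.

[16] A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. *NIPS*, 2008.

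[17] K. Sinha and M. Belkin. The value of labeled and unlabeled examples when the model is imperfect. *NIPS*, 2007.

[18] A. Tifrea, G. Yüce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 109, 1997.
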